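# The Competition Complexity of Correlated Prophet Inequalities in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent copies of a correlated prophet instance an online algorithm needs in order to earn a $(1-\epsilon)$-fraction of the expected maximum of one copy. For instances with $n$ rewards, Ezra and Garbuz gave the answer $\Theta(n+\log\log(1/\epsilon))$ when the copies arrive in blocks, and $\Theta(n/\epsilon)$ when an adversary shuffles them. They also showed that in the block model, pairwise independence is as good as full independence.

We resolve the case of a uniformly random shuffle. With $L=\ln(1/\epsilon)$, the competition complexity is
$$\Theta\Big(\min\Big\{\sqrt{nL/\ln n},\ L/\ln^2L\Big\}\Big),$$
and its maximum over $n$ is $(2+o(1))L/\ln^2L$. The lower bound, including the constant 2, holds for pairwise independent rewards. Independent rewards need only $\Theta(\sqrt L)$ copies, so in random order pairwise independence is as hard as arbitrary correlation and almost quadratically harder than independence.

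## 1 Introduction

In the prophet inequality problem, a decision-maker inspects $n$ random rewards in sequence and may keep one, deciding on each as it appears. For independent rewards she can secure half of the expected maximum [14]. For correlated rewards she can secure only a $1/n$ fraction [12].

Brustle et al. [3, 4] asked how many independent copies of the instance make up for her lack of foresight. The number of copies needed to earn a $(1-\epsilon)$-fraction of the expected maximum of one copy is the *competition complexity*. For independent rewards it is $\Theta(\log\log(1/\epsilon))$ if the copies arrive one after another, and $\Theta(1/\epsilon)$ if they are interleaved adversarially.

Ezra and Garbuz [9] allowed correlations within a copy. Correlations cost an additive $n$ in the first model and a factor of $n$ in the second. In the first model the cost disappears under pairwise independence. In a later paper [10], they showed that independent rewards in uniformly random order have competition complexity $\Theta(\sqrt{\ln(1/\epsilon)})$.

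We consider correlated rewards in random order. Suppose a seller opens her sale to $k$ towns at once. Buyers from one town share local conditions, different towns are independent, and all buyers show up at random times. How many towns does she need to match an auction held in one town, and does limited correlation within a town help her? To our knowledge, the best earlier bounds were $\Omega(\sqrt{\ln(1/\epsilon)})$ from [10] and $O(n/\epsilon)$ from [9].

### 1.1 Our Contribution

Let $\mathrm{loss}(n,k)$ be the worst-case fraction of the prophet's value that the best algorithm loses, given $k$ randomly shuffled copies of an instance with $n$ rewards. Let $k(n,\epsilon)$ be the corresponding competition complexity. Throughout, $L=\ln(1/\epsilon)$.

**Structural Contribution.** The dependence on $n$, which is linear in both models of [9], saturates in random order. To attain the optimal rate, an algorithm must use the labels of the rewards, and ours uses the copy that each reward belongs to. Algorithms that see only values need $(1+o(1))L/\ln L$ copies (Proposition 5.2), which exceeds the optimum by a factor of about $\frac12\ln L$.

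**Quantitative Contribution.** We determine the exponent of the loss to first order, for every relation between $n$ and $k$.

**Theorem 1.1.** *As $\min\{n,k\}\to\infty$,*
$$\ln\frac1{\mathrm{loss}(n,k)}=\Big(\frac12+o(1)\Big)\Big(k\ln^2k+\frac{k^2\ln n}{n}\Big).$$
*The same holds if the rewards of a copy are required to be $r$-wise independent, for any $r=o(\ln\min\{n,k\})$.*

**Corollary 1.2.** *For all $n\ge2$ and all $\epsilon$ below an absolute constant,*
$$k(n,\epsilon)=\Theta\Big(\min\Big\{\sqrt{\frac{nL}{\ln n}},\ \frac{L}{\ln^2L}\Big\}\Big).$$
*As $\epsilon\to0$, we have $\max_nk(n,\epsilon)=(2+o(1))L/\ln^2L$. Both statements also hold for pairwise independent rewards.*

| Arrival | Independent | Pairwise independent | Correlated |
|---|---|---|---|
| Block | $\Theta(\ln L)$ [4] | $\Theta(\ln L)$ [9] | $\Theta(n+\ln L)$ [9] |
| Random | $\Theta(\sqrt L)$ [10] | $(2+o(1))L/\ln^2L$ (**new**) | $(2+o(1))L/\ln^2L$ (**new**) |
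| Adversarial | $\Theta(1/\epsilon)$ [4] | not considered here | $\Theta(n/\epsilon)$ [9] |

*Table 1: Competition complexity. Entries without $n$ are worst cases over $n$.*

**Pairwise Independence.** Theorem 1.1 marks a limit on the pairwise independence theorem of [9]. Once the blocks are shuffled, pairwise independence does not improve even the leading constant of the correlated case. Recovering the independent rate requires $r$-wise independence with $r=\Omega(\sqrt L/\ln L)$ (Remark 4.4).

### 1.2 Our Techniques

We describe the ideas informally for $n\ge k$, ignoring lower-order factors.

**The Algorithm.** The upper quantiles of the maximum can be covered within the first $k^{-1+o(1)}$ fraction of the sequence. During that time the algorithm passes over merely acceptable rewards, and its risk is that no more of them will come.

A copy that has not yet shown an acceptable reward is very likely to hold one still. Our algorithm therefore counts these untouched copies. By a coupon collector bound, which holds for every correlation structure, it takes about $\frac12k\ln k$ acceptable rewards to reduce their number to $\sqrt k$. If this happens sooner, the algorithm stops at once. That event is rare enough to do no harm.

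Otherwise, the algorithm ends empty-handed essentially only if there are at least $\frac12k\ln k$ acceptable rewards and all of them arrive in the initial fraction. This has probability about $\exp(-\frac12k\ln^2k)$.

**The Hard Instance.** We use three positive values. The high value forces the algorithm to wait through $\frac12k\ln k$ middle values, which leave about $\sqrt k$ copies untouched. With probability about $e^{-\sqrt k}$, those copies then reveal their low values in one burst.

The prophet settles for the low value even more rarely than this, so the algorithm must also wait through the burst. At that point every copy may be exhausted. The realizations that exhaust a copy have small total probability, which lets us plant them in an $r$-wise independent distribution.

### 1.3 Further Related Work

**Random Order.** The prophet secretary problem was introduced in [8]. The closest work to ours is [10]. From it we take the idea of adaptively switching to a low fallback threshold before the remaining rewards run out. Its switching rule and analysis are for independent rewards.

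We also use quantile thresholds and stochastic dominance as in [4, 9, 10], and a simple version of the classical secretary rule [7]. Azar and Biran [2] study the competition complexity of minimization with independent costs, including in random order.

**Correlations.** Pairwise independent prophet inequalities for a single copy were introduced in [5]. Abdallah and Wajc [1] recently improved their ratios in fixed and random order. Other structured correlations are studied in [6, 11, 13].

## 2 Model

**Correlated Rewards in Random Order.** An instance is a known distribution $F$ of a vector $v\in\mathbb R_{\ge0}^n$. We write $M=\max_iv_i$ and assume $0<\mathbb E[M]<\infty$. We draw $k$ independent copies of $v$, and their $nk$ rewards arrive in an independent, uniformly random order.

When a reward arrives, the algorithm sees its value, its type $i\in[n]$ and its copy $j\in[k]$. It either accepts the reward and stops, or rejects it for good. We write $\mathrm{ALG}$ for the accepted value, which is $0$ if nothing is accepted.

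Equivalently, each reward arrives at an independent uniform time in $[0,1]$. An algorithm can generate such times itself by sorting $nk$ uniform samples.

**Competition Complexity.**

**Definition 2.1.** Let
$$\mathrm{loss}(n,k)=\sup_F\ \inf_{\mathrm{ALG}}\Big(1-\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[M]}\Big),\qquad k(n,\epsilon)=\min\{k:\mathrm{loss}(n,k)\le\epsilon\}.$$
We write $\mathrm{loss}_r(n,k)$ when $F$ ranges only over $r$-wise independent distributions.

**Observation 2.2.** *Both $\mathrm{loss}$ and $\mathrm{loss}_r$ are nonincreasing in $k$ and nondecreasing in $n$.*

Indeed, an algorithm may ignore a copy. An instance may be padded with rewards that are always zero, and an algorithm can simulate their arrivals.

**Notation.** We use
$$\nu=\min\{n,k\},\qquad \Lambda=\frac12\Big(\ln^2\nu+\frac{k\ln\nu}{\nu}\Big).$$
Appendix A checks that $k\Lambda$ is asymptotic to the expression in Theorem 1.1.

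**Chernoff Bounds.** If $X$ is a sum of independent indicators with mean $\mu$, then $\Pr[X\le\mu-a]\le e^{-a^2/(2\mu)}$ for $a\ge0$, and $\Pr[X\ge2\mu']\le e^{-\mu'/3}$ for $\mu'\ge\mu$.

## 3 Competition Complexity under Random Order

In this section we give an algorithm for arbitrary correlations.

We may assume that no reward has an atom and that ties have probability zero. To arrange this, the algorithm adds independent noise, uniform on $[0,\eta]$, to each reward. This costs at most $\eta$, which is arbitrarily small.

**Parameters.** Fix $\delta\in(0,1/10]$, and let $\nu$ be sufficiently large in terms of $\delta$. Set aside $k_0=\lceil\delta k\rceil$ *reserved* copies, and call the other $K=k-k_0$ copies *main*. Let
$$T=\frac{2\Lambda}K,\qquad m=\frac{K\nu^{\delta-1/2}}2,\qquad C=\Big(\frac12-3\delta\Big)K\ln\nu,\qquad x_0=\Big(\frac12-4\delta\Big)\frac{K\ln\nu}{\nu}.$$
Since $\Lambda\le k\ln^2\nu/\nu$ and $K\ge(1-2\delta)k$, we have
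$$T\le\frac{4\ln^2\nu}{\nu}\le\delta,\qquad \ln\frac1\delta<x_0\le\Lambda<\frac m5,\qquad m=o(K),\qquad k\Lambda=o(m^2).\tag{1}$$
Also $\Lambda\to\infty$, and hence $m\to\infty$.

**Thresholds.** We define thresholds $\tau_1\ge\tau_2\ge\tau_3\ge\tau_4$, and write $q_i=\Pr[M\le\tau_i]$. The first two are given by $q_1=15/16$ and $q_2=\delta$.

Let $\varphi(y)$ be the probability that a given copy has a reward above $y$ that arrives by time $T$. This function is continuous and nonincreasing. Choose $y_-\le y_+$ with $\Pr[M\le y_-]=e^{-\Lambda}$ and $\Pr[M\le y_+]=e^{-x_0}$. There are three kinds of instances.

- *Sparse:* $\varphi(y_-)<\delta$. Set $\tau_3=y_-$.
- *Dense:* $\varphi(y_+)>\delta$. Set $\tau_3=y_+$.
- *Critical:* neither holds. Choose $\tau_3\in[y_-,y_+]$ with $\varphi(\tau_3)=\delta$.

Write $q_3=e^{-x}$, so that $x_0\le x\le\Lambda$. For sparse instances set $\tau_4=\tau_3$. Otherwise choose $\tau_4$ with $q_4=e^{-m/5}$. By (1), the thresholds are ordered as claimed, and $q_4\ge e^{-m/5}$ in every case.

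**Windows.** Starting at time $0$, lay out consecutive windows $W_0,W_1,W_2,W_3$ of lengths
$$\ell_0=\frac{16}{k_0},\qquad\ell_1=\frac{16\ln(2/\delta)}K,\qquad\ell_2=\frac{x+1}{(1-\delta)K},\qquad\ell_3=\frac{Tm}{\delta K}.$$
Let $t^*$ be their total length, and let $W_4=(t^*,1]$. We have $\ell_0+\ell_1+\ell_3=o(T)$ and $\ell_2\le(5/9+o(1))T$. Thus $t^*\le T$.

Call a reward *acceptable* if it belongs to a main copy and exceeds $\tau_4$. Let $Z(t)$ be the number of acceptable rewards that arrive in $[0,t]$. Let $U(t)$ be the number of main copies that have no acceptable reward in $[0,t]$.

> **Algorithm 1.** Accept the first reward to which one of the following applies. All counts include the current reward.
>
> **Secretary phase.** The reward is reserved and arrives in the second half of $W_0$. It exceeds $\tau_1$ and all earlier reserved rewards.
>
> **Threshold phase.** The reward is main, arrives in $W_i$ for some $i\in\{1,2,3,4\}$, and exceeds $\tau_i$.
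>
> **Rule A** (sparse and critical instances only). The reward is main, exceeds $\tau_3$, and arrives by time $t^*$. At least $2\delta K$ main copies have shown a reward above $\tau_3$.
>
> **Rule B** (critical and dense instances only). The reward is acceptable and arrives at a time $t\le t^*$ with $U(t)\le m$ and $\min\{Z(t),\,nKt\}\le C$.

**Theorem 3.1.** *As $\nu\to\infty$, we have $\mathrm{loss}(n,k)\le\exp(-(1-o(1))k\Lambda)$.*

All events below refer to the entire input, whether or not the algorithm has already stopped. An *alarm* is the event that Rule A or Rule B applies to some reward. It depends only on the main copies. We first show that alarms are rare.

**Lemma 3.2.** *The probability of an alarm is at most $q_4/2$.*

*Proof.* Rule A is used only when $\varphi(\tau_3)\le\delta$. Since $t^*\le T$, it applies with probability at most $e^{-\delta K/3}$.

For Rule B, condition on all values. Let $N_j$ be the number of acceptable rewards in main copy $j$, and let $N=\sum_jN_j\le nK$. We may assume $N>0$. Put
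$$C'=\Big(\frac12-2\delta\Big)K\ln\nu,\qquad t_0=\min\{T,\ C'/N\}.$$

Suppose Rule B applies at time $t$. If $t\le t_0$, then $U(t_0)\le U(t)\le m$. If $t>t_0$, then $t_0=C'/N$ and $nKt>C'>C$, so $Z(t_0)\le Z(t)\le C$. We bound these two possibilities separately.

The variable $U(t_0)$ is a sum of independent indicators. By convexity and $t_0\le\delta$,
$$\mathbb E[U(t_0)]=\sum_j(1-t_0)^{N_j}\ge K(1-t_0)^{N/K}\ge K\exp\Big(-\frac{C'}{(1-\delta)K}\Big)\ge K\nu^{\delta-1/2}=2m.$$
Hence $\Pr[U(t_0)\le m]\le e^{-m/4}$.

When $t_0=C'/N$, the variable $Z(t_0)$ is binomial with mean $C'$. Hence $\Pr[Z(t_0)\le C]\le e^{-\delta^2K\ln\nu}\le e^{-m/4}$.

In total, an alarm has probability at most $e^{-\delta K/3}+2e^{-m/4}\le e^{-m/5}/2\le q_4/2$. ∎

**Approximation.** Next we show that the algorithm dominates the prophet above its lowest threshold.

**Lemma 3.3.** *For every $y\ge\tau_4$, we have $\Pr[\mathrm{ALG}>y]\ge\Pr[M>y]$.*

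*Proof.* **Case 1: $y\ge\tau_1$.** Let $p=\Pr[M>y]\le1/16$. The window $W_0$ contains a reserved reward above $y$ with probability at least
$$1-(1-\ell_0p)^{k_0}\ge1-e^{-16p}\ge8p.$$

Condition on the reserved values and on which of them arrive in $W_0$, and suppose that the largest of these exceeds $y$. With probability at least $1/4$, the largest arrives in the second half of $W_0$ and the second largest, if there is one, arrives in the first half. If there is no alarm, the algorithm then accepts the largest.

Alarms are independent of the reserved copies and have probability at most $1/2$. Thus $\Pr[\mathrm{ALG}>y]\ge8p\cdot\frac14\cdot\frac12=p$.

**Case 2: $\tau_{i+1}\le y<\tau_i$ for some $i\in\{1,2,3\}$.** Call $W_i$ *empty* if it contains no main reward above $\tau_i$. We claim that $W_i$ is empty with probability at most $q_{i+1}/2$.

For $i=1,2$, looking only at the maximum of each copy bounds this probability by $e^{-K\ell_i(1-q_i)}$. This equals $\delta/2$ for $i=1$ and $e^{-x-1}$ for $i=2$, as required.

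For $i=3$ the instance is not sparse, so $\varphi(\tau_3)\ge\delta$. A copy with $h$ rewards above $\tau_3$ places one of them in a window of length $\ell$ with probability $1-(1-\ell)^h$. This is concave in $\ell$ and vanishes at $0$. Each main copy therefore places such a reward in $W_3$ with probability at least $\delta\ell_3/T=m/K$. So $W_3$ is empty with probability at most $e^{-m}\le q_4/2$.

If $W_i$ is not empty and there is no alarm, the algorithm stops by the end of $W_i$ with a value above $\tau_i$. By Lemma 3.2,
$$\Pr[\mathrm{ALG}\le y]\le q_{i+1}/2+q_4/2\le q_{i+1}\le\Pr[M\le y].\qquad∎$$

It remains to bound the probability $f$ that the algorithm *fails*, meaning that it accepts nothing. The constants in $O(\delta)$ below are absolute.

**Lemma 3.4.** *We have $f\le\exp(-(1-O(\delta))k\Lambda)$.*

*Proof.* If the algorithm fails, then every acceptable reward arrives by time $t^*$. Define two events that depend only on the values:

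- $D$: fewer than $2\delta K$ main copies have their maximum above $\tau_3$.
- $E$: more than $m$ main copies have their maximum at most $\tau_4$.

A union bound over sets of copies gives
$$\Pr[D]\le2^Ke^{-(1-2\delta)Kx}.\tag{2}$$
Here $2^K=e^{o(k\Lambda)}$. For instances that are not sparse, the same union bound and (1) give $\Pr[E]\le2^Ke^{-m^2/5}\le e^{-k\Lambda}$.

When Rule A is used, failure implies $D$. Otherwise Rule A would apply to the last main reward above $\tau_3$.

When Rule B is used, suppose that the algorithm fails and $E$ does not occur. Let $N$ be the total number of acceptable rewards, which is positive since $m<K$. The last of them arrives at a time $t\le t^*$ with $U(t)\le m$ and $Z(t)=N$. Rule B did not apply to it, so
$$N>C\qquad\text{and}\qquad nKt^*>C.\tag{3}$$
Conditioned on any values with $N>C$, all acceptable rewards arrive by time $t^*$ with probability at most
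$$T^C\le\exp\Big(-(1-O(\delta))\frac{k\ln^2\nu}2\Big),\tag{4}$$
where we used (1). We now consider each kind of instance.

*Sparse.* Here $x=\Lambda$ and $f\le\Pr[D]$, so (2) gives the claim.

*Critical.* Both rules are used, so $f\le\Pr[E]+\Pr[D]\,T^C$. We have $Kx\ge Kx_0\ge(1-O(\delta))k^2\ln\nu/(2\nu)$. Multiplying (2) and (4) gives the claim.

*Dense, with $n>k$.* Here $f\le\Pr[E]+T^C$ and $\Lambda=(\frac12+o(1))\ln^2\nu$, so (4) gives the claim.

*Dense, with $n\le k$.* Here $x=x_0$ and $\nu=n$, and $\ell_0+\ell_1+\ell_3=o(\ln n/n)$. Therefore
$$t^*=\Big(\frac{1/2-4\delta}{1-\delta}+o(1)\Big)\frac{\ln n}n\le\Big(\frac12-3\delta\Big)\frac{\ln n}n=\frac C{nK}.$$
This rules out (3), so $f\le\Pr[E]$. ∎

*Proof of Theorem 3.1.* Every accepted value exceeds $\tau_4$, so $\Pr[\mathrm{ALG}>y]\ge1-f$ for $0\le y<\tau_4$. With Lemma 3.3, this gives $\Pr[\mathrm{ALG}>y]\ge(1-f)\Pr[M>y]$ for all $y\ge0$. Integrating yields $\mathbb E[\mathrm{ALG}]\ge(1-f)\mathbb E[M]$. The theorem follows from Lemma 3.4, since $\delta$ is arbitrary. ∎

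## 4 Competition Complexity of the Pairwise Independent Case

In this section we show that Theorem 3.1 is tight, even under limited independence.

**Theorem 4.1.** *As $\nu\to\infty$, uniformly over $1\le r\le\nu-3$,*
$$\mathrm{loss}_r(n,k)\ge\exp\big(-(1+o(1))k\Lambda-2rk\ln\nu\big).$$

We begin with an inclusion–exclusion argument showing that any measure of small total mass can be planted in an $r$-wise independent distribution.

**Lemma 4.2.** *Let $1\le r\le d$ and $0<\rho\le1/(2d)$. Let $w$ assign nonnegative weights to the subsets of $[d]$, with total weight at most $\rho^r/2$. Then there is a random set $S\subseteq[d]$ such that:*

1. *The events $\{i\notin S\}$ are $r$-wise independent, and each has probability $\rho$.*
2. *$\Pr[S=R]\ge w(R)$ for every $R$, with equality if $|R|<d-r$.*

*Proof.* For $|A|\le r$, let
$$g(A)=\rho^{|A|}-\sum_{R:\,R\cap A=\emptyset}w(R).$$
Then $\rho^{|A|}/2\le g(A)\le\rho^{|A|}$. Set $\sigma(B)=0$ for $|B|>r$. Define $\sigma$ on the other sets by downward induction on their size, so that $\sum_{B\supseteq A}\sigma(B)=g(A)$ whenever $|A|\le r$.

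We claim that $\sigma\ge0$. If $|A|=r$, then $\sigma(A)=g(A)\ge0$. If $|A|<r$ and $\sigma$ is nonnegative on larger sets, then
$$\sum_{B\supsetneq A}\sigma(B)\le\sum_{i\notin A}g(A\cup\{i\})\le d\rho^{|A|+1}\le g(A),$$
so $\sigma(A)\ge0$.

Now let $\Pr[S=R]=w(R)+\sigma([d]\setminus R)$. Then $\Pr[S\cap A=\emptyset]=\rho^{|A|}$ for all $|A|\le r$. Taking $A=\emptyset$ shows that this is a probability distribution, and the other sets $A$ give the first property. The second property holds by construction. ∎

**The Instance.** By Observation 2.2, it suffices to prove Theorem 4.1 for $n=\nu\le k$, with $n$ large. Let $d=n-1$, and set
$$s=\Big\lceil\frac{\ln n}2+\ln\ln n\Big\rceil,\qquad b=\Big\lceil\frac{6k}{\sqrt n\ln n}\Big\rceil,\qquad\kappa=\frac{d^{-2r}}4,$$
$$\alpha=\frac12\Big(1-\frac sd\Big)^k\Big(1-\frac1d\Big)^k,\qquad\beta=n^{-2b},\qquad\gamma=\Big(\frac{\alpha\kappa}4\Big)^k\beta^{\,b}\,d^{-(sk+b)}.$$

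Apply Lemma 4.2 with $\rho=d^{-2}$ and the weights
$$w(\emptyset)=0,\qquad w(\{1\})=\kappa\beta/d,\qquad w(R)=\kappa d^{-|R|}\ \text{ for all other }R.$$
Their sum is at most $\kappa(e-1)\le\rho^r/2$, as required. Given the resulting set $S$, define the rewards as follows.

- The *low* reward $v_1$ is $1$ if $1\in S$, and $0$ otherwise.
- For $2\le i\le d$, the *middle* reward $v_i$ is $1+\gamma$ if $i\in S$, and $0$ otherwise.
- Independently of $S$, the *high* reward $v_n$ is $H=1+\gamma+\beta\gamma$ with probability $1-\alpha/4$, and $0$ otherwise.

These $n$ rewards are $r$-wise independent. Any random variable $X$ with values in $\{0,1,1+\gamma,H\}$ satisfies
$$H-\mathbb E[X]=\Pr[X=0]+\gamma\Pr[X\le1]+\beta\gamma\Pr[X<H].\tag{5}$$

Since $r\le d-2$, we have $\Pr[S=\emptyset]=0$ and $\Pr[S=\{1\}]\le\beta$. Thus $\Pr[M=0]=0$, $\Pr[M\le1]\le\alpha\beta/4$, and $\Pr[M<H]=\alpha/4$. By (5),
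$$H-\mathbb E[M]\le\alpha\beta\gamma/2.\tag{6}$$

**The Arrival Order.** Call the first $sk$ arrivals the *prefix*. The prefix is *good* if it contains no high reward, and at most $b$ copies have no middle reward in it.

Suppose that $h$ copies have no reward at all in a good prefix, so $h\le b$. A *burst* occurs if the next $h$ arrivals are exactly the low rewards of these copies. Both notions depend only on the order, and not on the values.

**Lemma 4.3.** *The prefix is good with probability at least $\frac12(1-s/d)^k$. Given any good prefix, a burst occurs with probability at least $\beta$.*

*Proof.* The prefix avoids all $k$ high rewards with probability
$$\prod_{i=0}^{k-1}\Big(1-\frac{sk}{nk-i}\Big)\ge\Big(1-\frac sd\Big)^k.$$
Given this, it is a uniformly random set of $sk$ of the other $dk$ rewards. It then misses all middle rewards of a given copy with probability at most
$$(1-s/d)^{d-1}\le e^{1-s}\le\frac e{\sqrt n\ln n}.$$
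By Markov's inequality, more than $b$ copies are missed with probability at most $1/2$. This proves the first claim.

Given a good prefix, the probability of a burst is
$$\binom{nk-sk}h^{-1}\ge\binom{nk}b^{-1}\ge\Big(\frac b{enk}\Big)^b\ge n^{-2b}.\qquad∎$$

*Proof of Theorem 4.1.* The instance is fixed, so it suffices to consider a deterministic algorithm. Call the values *full* if $S=[d]$ in every copy. This has probability $\pi\ge(1-d\rho)^k=(1-1/d)^k$.

A good prefix and its burst contain no high reward. On full values, the algorithm's behavior during them therefore depends only on the order. Let $p_1,p_2,p_3$ be the probabilities of the following three sets of orders.

1. The prefix is good, and on full values the algorithm stops within it.
2. The prefix is good, a burst occurs, and on full values the algorithm stops during the burst.
3. The prefix is good, a burst occurs, and on full values the algorithm passes both.

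Lemma 4.3 gives $p_2+p_3\ge\beta(\Pr[\text{good prefix}]-p_1)$. Hence
$$\pi(\beta p_1+p_2+p_3)\ge\alpha\beta.\tag{7}$$
Orders of the first two kinds give $\Pr[\mathrm{ALG}<H]\ge\pi p_1$ and $\Pr[\mathrm{ALG}\le1]\ge\pi p_2$.

Now fix an order of the third kind. Let $R_j\subseteq[d]$ be the set of types of copy $j$ that arrive by the end of the burst. Every $R_j$ is nonempty, at most $b$ of them equal $\{1\}$, and $\sum_j|R_j|\le sk+b$.

Consider the realization in which each copy $j$ has $S=R_j$ and a high reward of $0$. Its probability is at least
$$\prod_{j=1}^k\frac\alpha4\,w(R_j)\ge\gamma.$$
Through the end of the burst this realization looks exactly like full values, so the algorithm rejects everything. All later rewards are $0$. Thus $\Pr[\mathrm{ALG}=0]\ge\gamma p_3\ge\pi\gamma p_3$.

Substituting these three bounds in (5) and using (7), we obtain
$$H-\mathbb E[\mathrm{ALG}]\ge\pi\gamma(p_3+p_2+\beta p_1)\ge\alpha\beta\gamma.$$
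With (6) and $\mathbb E[M]\le3$, this shows that $\mathrm{loss}_r(n,k)\ge\alpha\beta\gamma/6$. Finally,
$$\ln\frac1{\alpha\beta\gamma}=(k+1)\ln\frac1\alpha+(sk+b)\ln d+(b+1)\ln\frac1\beta+k\ln\frac4\kappa.$$
Since $k\ge n$, the four terms are respectively at most
$$(1+o(1))\frac{k^2\ln n}{2n},\qquad(1+o(1))\frac{k\ln^2n}2,\qquad O\Big(\frac{k^2}{n\ln n}\Big),\qquad2rk\ln n+O(k).$$
Their sum is $(1+o(1))k\Lambda+2rk\ln n$. ∎

**Remark 4.4.** Suppose that, for a constant $c$, $k=\lceil c\sqrt L\rceil$ copies suffice for all $r$-wise independent instances. Take $n=k$. Then either $r>k-3$, or Theorem 4.1 gives $L\le O(k\ln^2k)+2rk\ln k$. In both cases $r=\Omega(\sqrt L/\ln L)$.

## 5 Further Hardness Results

For bounded $n$ we need the $\Omega(\sqrt L)$ lower bound of [10] on an instance with two rewards. We include a short proof for completeness. An instance of the same shape is used for minimization in [2].

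**Proposition 5.1.** *There is an instance with two independent rewards on which every algorithm with $k$ copies has loss at least $e^{-O(k^2)}$.*

*Proof.* Let $\alpha=4^{-k}$ and $\gamma=(\alpha/2)^k$. Let $v_1=1$. Let $v_2=1+\gamma$ with probability $1-\alpha/2$, and $v_2=0$ otherwise. Then $\mathbb E[M]=1+\gamma-\alpha\gamma/2$.

With probability at least $\alpha$, all copies of $v_1$ arrive first. In that case accepting one of them earns $1$, and waiting earns at most $(1+\gamma)(1-\gamma)\le1$ in expectation. So $\mathbb E[\mathrm{ALG}]\le1+\gamma-\alpha\gamma$, and the loss is at least $\alpha\gamma/4$. ∎

We next show that the optimal rate requires labels. Call an algorithm *value-only* if it knows $F$ and sees the sequence of values, but sees neither types nor copies. It may be fully adaptive. The upper bound below resembles the time-based thresholds that [10] uses for independent rewards.

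**Proposition 5.2.** *In the worst case over $n$, the best value-only algorithm has loss $k^{-(1+o(1))k}$. The competition complexity of this class is therefore $(1+o(1))L/\ln L$.*

*Proof.* *Upper bound.* Run the secretary phase on all $k$ copies during $[0,16/k]$. Use the threshold $\tau_1$ for the next $16\ln k/k$ units of time. Afterwards use the threshold $\tau$ with $\Pr[M\le\tau]=1/k$.

The middle window contains no reward above $\tau_1$ with probability at most $1/k$. As in Lemma 3.3, the algorithm dominates the prophet above $\tau$. It fails only if the maximum of every copy is at most $\tau$ or arrives in the first two windows. Its loss is thus at most $((17+16\ln k)/k)^k$.

*Lower bound.* Let $n=k+1$, $u=e^{-5}/2$, and $\gamma=(u/2)^k\binom{nk}k^{-1}$. Let $(v_1,\dots,v_k)$ equal $(1,\dots,1)$ or $(1,0,\dots,0)$, each with probability $1/2$. Independently, let $v_n=0$ with probability $u$, and $v_n=1+\gamma$ otherwise. Then $\mathbb E[M]=1+\gamma-u\gamma$.

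Call a $0/1$ sequence *short* if it has length at most $4k$ and ends at its $k$-th one. The first $4k$ arrivals avoid type $n$ with probability at least $(1-4/k)^k$. Given this, they contain at least $k$ ones with probability $1-o(1)$, since they are a uniform sample from rewards of which, with probability $1-o(1)$, at least a third are ones. So for large $k$, the input begins with a short sequence with probability at least $2u$.

Fix a deterministic value-only algorithm. If it stops within every short sequence, then $\mathbb E[\mathrm{ALG}]\le1+\gamma-2u\gamma$.

Otherwise it passes some short sequence. With probability $\gamma$, every copy equals $(1,0,\dots,0)$ and the $k$ ones occupy exactly their positions in that sequence. The algorithm then earns nothing, so $\mathbb E[\mathrm{ALG}]\le(1+\gamma)(1-\gamma)\le1$.

In both cases the loss is at least $u\gamma/2=k^{-(1+o(1))k}$. ∎

## Appendix A: Missing Proofs

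Let $G_n(k)=k\ln^2k+k^2\ln n/n$.

*Proof of Theorem 1.1.* We have $\mathrm{loss}_r\le\mathrm{loss}$, and $rk\ln\nu=o(k\Lambda)$ when $r=o(\ln\nu)$. By Theorems 3.1 and 4.1, both losses equal $\exp(-(1+o(1))k\Lambda)$. It remains to show that $2k\Lambda=(1+o(1))G_n(k)$.

If $n\ge k$, both sides are $(1+o(1))k\ln^2k$. If $n\le k$, let $z=k/n\ge1$. Since $\ln z\le\sqrt z$,
$$0\le G_n(k)-2k\Lambda=k(2\ln z\ln n+\ln^2z)\le k(2\sqrt z\ln n+z).$$
This is $o(k\Lambda)$, because $2\Lambda=\ln^2n+z\ln n\ge\max\{2\sqrt z\,(\ln n)^{3/2},\ z\ln n\}$. ∎

*Proof of Corollary 1.2.* The argument is the same for $\mathrm{loss}$ and $\mathrm{loss}_2$. By Theorem 1.1, there is a constant $n_0$ such that
$$\ln(1/\mathrm{loss}(n,k))=\Theta(G_n(k))$$
for all $n,k\ge n_0$. The same estimate holds for $2\le n<n_0\le k$. Indeed, Observation 2.2 and Proposition 5.1 give
$$e^{-O(k^2)}\le\mathrm{loss}(n,k)\le\mathrm{loss}(n_0,k)\le e^{-\Omega(k^2)}.$$

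Let $k^*=\min\{\sqrt{nL/\ln n},\ L/\ln^2L\}$. Then $G_n(k^*)=\Theta(L)$, and $k^*\to\infty$ with $L$, both uniformly in $n\ge2$. Moreover, $G_n(ck)\ge cG_n(k)$ for $c,k\ge1$. Since the loss is nonincreasing in $k$, it follows that $k(n,\epsilon)=\Theta(k^*)$.

For the second statement, fix $c>0$ and let $k=\lceil cL/\ln^2L\rceil$. Uniformly over $n\ge k$, Theorem 1.1 gives $\ln(1/\mathrm{loss}(n,k))=(c/2+o(1))L$. Smaller $n$ are no harder, by Observation 2.2. For small $\epsilon$, these $k$ copies therefore suffice for all $n$ if $c>2$, and do not suffice for any $n\ge k$ if $c<2$. ∎
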